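# A Short Proof of the Model Uncertainty Theorem for Directed Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birmpa, Feng, Katsoulakis and Rey-Bellet determined the worst-case bias of a quantity of interest over a Kullback–Leibler neighborhood of a Bayesian network. They also described the conditional distributions and the graph of the extremal models. We give a short, self-contained proof of their theorem. It uses the inequality $1+t\le e^t$, dominated convergence, the intermediate value theorem and a telescoping product. It takes no derivatives and needs neither the convexity of the cumulant generating function nor its behavior at the boundary of its domain. The new parents of each vertex are read off from a single integral. The proof covers every level of misspecification at which the conclusion can hold, and it shows that the extremal models are unique.

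## 1. Introduction

A Bayesian network specifies a joint distribution one variable at a time. Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$, and let $\pi_i$ be the set of parents of the vertex $i$. A Bayesian network $\{G,P\}$ has the joint law

$$
P(dx)=\prod_{i=1}^n P_i(dx_i\,|\,x_{\pi_i}), \tag{1.1}
$$

where the probability kernels $P_i$ are the conditional probability distributions (CPDs). The model is used to predict the mean of a quantity of interest (QoI) $f=f(X_A)$, where $A\subset V$.

**A. Model uncertainty in Bayesian networks.** Both the graph and the CPDs may be misspecified. Following [2], we compare the baseline $P$ with all models in the ambiguity set

$$
\mathcal D^\eta=\{Q:\ R(Q\|P)\le\eta\},\qquad 0\le\eta<\infty .
$$

Here $R(Q\|P)=\mathbb E_Q[\log (dQ/dP)]$ is the Kullback–Leibler (KL) divergence, which is infinite unless $Q\ll P$. The model uncertainty indices are

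$$
I^{\pm}(f,P;\mathcal D^\eta)=\underset{Q\in\mathcal D^\eta}{\sup/\inf}\ \big\{\mathbb E_Q[f]-\mathbb E_P[f]\big\}. \tag{1.2}
$$

The main result of [2], Theorem 2.1 there, has two parts. Part (a) reduces (1.2) to a one-dimensional minimization and shows that exponential tilts $Q^\pm$ of $P$ attain the indices. Part (b) gives the CPDs and the graph of $Q^\pm$.

**B. Mathematical results.** We reprove both parts. Most of the work behind part (a) in [2] lies in Lemma A.2 of that paper, which studies the function $c\mapsto(\Lambda(c)+\eta)/c$, where $\Lambda$ is the cumulant generating function of the centered QoI. We show that the theorem needs none of that analysis. Once a tilt lies on the boundary of $\mathcal D^\eta$, the single line (2.9) below solves the worst-case problem, solves the one-dimensional problem and proves uniqueness. The table compares the two proofs.

| Task | In [2] | Here |
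|---|---|---|
| Bound on the bias | Gibbs variational principle, quoted | $1+t\le e^t$ |
| Existence of the parameter | Range of $c\Lambda'-\Lambda$, in three cases | Continuity on one compact interval |
| One-dimensional minimization | Differentiation and boundary limits | The line (2.9) |
| Uniqueness of the parameter | Smoothness and strict convexity of $\Lambda$ | The same line |
| CPDs and parents | Renormalization, one vertex after another | Free variables of one integral, and telescoping |

**C. Related work.** Part (a) holds for general probability measures and predates [2]. See Chowdhary and Dupuis [5], Ahmadi-Javid [1], Breuer and Csiszár [3], Watson and Holmes [13], and Gourgoulias, Katsoulakis, Rey-Bellet and Wang [10]. The lemma used in [2] is Proposition 3 of [8]. The treatment closest to ours is that of Breuer and Csiszár, as presented in [4, Sections 4–5]. They also compare a general model with a tilt. They locate the tilt through the equation $c\Lambda'(c)-\Lambda(c)=\eta$, using the convexity of $\Lambda$ and a list of regularity conditions. The case analyses in [4, 8] also describe large values of $\eta$ for which no tilt is extremal. The theorem of [2] makes no assertion about those values.

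The ingredients of our proof are classical. Inequality (2.7) is the Donsker–Varadhan inequality with its equality case; see [7]. Its use in Step 3 is an instance of Everett's principle [9] that a maximizer of a Lagrangian solves the constrained problem at its own constraint level. The factorization in part (b) is Doob's $h$-transform [6]. The recursive construction in [2] corresponds to Shachter's evidence reversal [12], and non-recursive descriptions of the edges created by elimination go back to Rose, Tarjan and Lueker [11]. Our contribution is only the shorter route through these ideas. No result from these papers is assumed in the proof.

**D. Organization.** Section 2 states and proves the theorem. Section 3 applies it to perturbations of a single CPD, and Section 4 concludes. Appendix A compares our range of $\eta$ with the threshold chosen in [2]. The proof in Section 2 does not depend on the later material.

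## 2. Model Uncertainty Indices for Bayesian networks

**Notation.** We number the vertices so that $\pi_i\subset\{1,\dots,i-1\}$. Each $X_i$ takes values in a Euclidean space or a countable set. The CPDs need not have densities, so deterministic vertices are allowed. We write $P_A$ for the law of $X_A$ and $\bar f=f-\mathbb E_P[f]$.

Let $L=\{l_1<\dots<l_m\}$ consist of $A$ and all its ancestors. For $1\le i\le n+1$ put

$$
S_i=\{1,\dots,i-1\}\cap\Big(A\cup\bigcup_{j\in L,\ j\ge i}\pi_j\Big). \tag{2.1}
$$

Since $L$ contains the parents of each of its elements, $S_i\subset L$. In iterated integrals, the variable with the largest index is integrated first.

**Theorem 2.1** (Birmpa, Feng, Katsoulakis and Rey-Bellet). *Let $\{G,P\}$ be a Bayesian network. Let $f(X_A)$ be a QoI that is not $P$-a.s. constant and whose moment generating function is finite near the origin.*

*(a)* **Tightness.** *There exist $0<\eta_\pm\le\infty$ such that, for every $\eta\le\eta_\pm$, the equation*

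$$
R(Q^\pm\|P)=\eta,\qquad\text{where}\quad \frac{dQ^\pm}{dP}=\frac{e^{\pm c_\pm f(x_A)}}{\mathbb E_P[e^{\pm c_\pm f(X_A)}]}, \tag{2.2}
$$

*has a solution $c_\pm\in[0,\infty)$. For every $\eta\in[0,\infty)$ for which (2.2) has such a solution, the solution is unique, $Q^\pm$ is the only optimizer in (1.2), and*

$$
I^\pm(f,P;\mathcal D^\eta)=\pm\inf_{c>0}\Big[\frac1c\log\mathbb E_{P_A}\big[e^{\pm c\bar f}\big]+\frac\eta c\Big]=\mathbb E_{Q^\pm}[f]-\mathbb E_P[f]. \tag{2.3}
$$

*(b)* **Graph structure of $Q^\pm$.** *For $1\le i\le n+1$ let*

$$
h_i^\pm(x)=\int e^{\pm c_\pm f(x_A)}\prod_{j\in L,\ j\ge i}P_j(dx_j\,|\,x_{\pi_j}). \tag{2.4}
$$

*Then $Q^\pm$ is the Bayesian network with CPDs*

$$
Q_i^\pm=\frac{h^\pm_{i+1}}{h^\pm_i}\,P_i, \tag{2.5}
$$

*where the ratio is read as $1$ on the $P$-null set $\{h_i^\pm=\infty\}$. A vertex $i\notin L$ keeps its CPD and its parents. A vertex $i\in L$ has the parent set $\pi_i^{Q^\pm}=S_i$. In particular,*

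$$
\pi^{Q^\pm}_{l_m}=\pi_{l_m}\cup(A\setminus\{l_m\}),\qquad 
\pi^{Q^\pm}_{l_j}=\pi_{l_j}\cup\big(\pi^{Q^\pm}_{l_{j+1}}\setminus\{l_j\}\big)\quad(j<m). \tag{2.6}
$$

**Remark 2.2.** For $i=l_j$, formula (2.5) is the ratio of iterated expectations in [2], and (2.6) gives the inclusions between parent sets stated there. The displayed statement in [2] has misprints in the position of one sign and in the index ranges of the CPD formula. We follow the form used in its proof and in its Example B.1. Constant QoIs must be excluded, because (2.2) then has no solution for $\eta>0$. For such QoIs, (2.3) holds trivially with $Q^\pm=P$.

**Remark 2.3.** We let $\mathcal D^\eta$ contain all probability measures in the KL ball. By part (b) the optimizers are Bayesian networks, so the theorem is unchanged if $\mathcal D^\eta$ is restricted to graphical models, as in [2], or to Bayesian networks.

*Proof of Theorem 2.1.* Replacing $f$ by $-f$ exchanges the two signs, and adding a constant to $f$ changes neither the indices nor the tilts. We therefore treat the sign $+$ and assume $\mathbb E_P[f]=0$. Fix $\varepsilon>0$ with $\mathbb E_P[e^{\varepsilon|f|}]<\infty$. For $s\ge0$ write

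$$
\Lambda(s)=\log\mathbb E_P[e^{sf}]=\log\mathbb E_{P_A}[e^{sf}],\qquad dP^s=e^{sf-\Lambda(s)}dP,\qquad r(s)=R(P^s\|P).
$$

If $\Lambda(s)=\infty$, we leave $P^s$ undefined and set $r(s)=\infty$. Since $f$ is not constant, different values of $s$ give different measures $P^s$.

*(a)* **Step 1: One inequality.** For $u\ge0$ and $v\in\mathbb R$,

$$
uv\le u\log u-u+e^v,\qquad\text{with equality if and only if } u=e^v .
$$

For $u>0$ this is $1+t\le e^t$ at $t=v-\log u$, multiplied by $u$. For $u=0$ it is clear.

Let $R(Q\|P)<\infty$, take $u=dQ/dP$, and integrate with respect to $P$. The choice $v=\varepsilon|f|$ shows that $f$ is $Q$-integrable. When $\Lambda(s)<\infty$, the choice $v=sf-\Lambda(s)$ gives

$$
s\,\mathbb E_Q[f]\le\Lambda(s)+R(Q\|P),\qquad\text{with equality if and only if } Q=P^s. \tag{2.7}
$$

At $s=0$ this says that $R(Q\|P)>0$ unless $Q=P$.

**Step 2: A tilt on the boundary.** Take any $b>0$ with $r(b)<\infty$. For example, $b=\varepsilon/2$ will do, since $|f|e^{\varepsilon|f|/2}\le(2/\varepsilon)e^{\varepsilon|f|}$. By Step 1, the function $(1+|f|)(1+e^{bf})$ is $P$-integrable. It dominates both integrands in

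$$
r(s)=s\,\frac{\mathbb E_P[fe^{sf}]}{\mathbb E_P[e^{sf}]}-\log\mathbb E_P[e^{sf}],\qquad 0\le s\le b, \tag{2.8}
$$

so $r$ is continuous on $[0,b]$. We have $r(0)=0$, and $\eta_+:=r(b)>0$ because $P^b\ne P$. By the intermediate value theorem, $r(c)=\eta$ has a solution for every $\eta\in[0,\eta_+]$.

**Step 3: Tightness and uniqueness.** Let $c$ be any solution of $r(c)=\eta$, where $0<\eta<\infty$. Then $c>0$. For $Q\in\mathcal D^\eta$ and $s>0$, apply (2.7) to the pairs $(Q,c)$, $(P^c,c)$ and $(P^c,s)$:

$$
\mathbb E_Q[f]\ \le\ \frac{\Lambda(c)+\eta}{c}\ =\ \mathbb E_{P^c}[f]\ \le\ \frac{\Lambda(s)+\eta}{s}. \tag{2.9}
$$

The last inequality is trivial if $\Lambda(s)=\infty$. Thus $Q=P^c$ maximizes the left side, $s=c$ minimizes the right side, and the two optimal values agree. This is (2.3). The first inequality is strict unless $Q=P^c$, so $P^c$ is the only maximizer. Any solution $c'$ of $r(c')=\eta$ therefore satisfies $P^{c'}=P^c$, that is, $c'=c$.

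If $\eta=0$, then $\mathcal D^0=\{P\}$ and $c=0$ is the only solution. The infimum in (2.3) vanishes because

$$
0\le\Lambda(s)/s\le\mathbb E_{P^s}[f]\longrightarrow0\qquad\text{as } s\downarrow0 .
$$

Here we used, in order, (2.7) with $Q=P$, the inequality $r(s)\ge0$, and the dominated convergence of Step 2.

*(b)* **Step 4: A telescoping product.** Write $h_i=h_i^+$. The variables that occur in (2.4) and are not integrated out are those indexed by $S_i$. Hence $h_i$ is a positive function of $x_{S_i}$. In particular $h_1$ is a constant, while $h_{n+1}=e^{cf}$. For every $i\le n$,

$$
h_i=\int h_{i+1}\,P_i(dx_i\,|\,x_{\pi_i}). \tag{2.10}
$$

For $i\in L$ this is the definition of the iterated integral. For $i\notin L$ it holds because $h_{i+1}=h_i$ does not involve $x_i$.

By (2.10), every $h_i$ has the same mean $h_1=\mathbb E_P[e^{cf}]<\infty$, so every $h_i$ is $P$-a.s. finite. Again by (2.10), the kernels (2.5) have total mass one. The network they define has, with respect to $P$, the density

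$$
\prod_{i=1}^n\frac{h_{i+1}}{h_i}=\frac{h_{n+1}}{h_1}=\frac{e^{cf}}{\mathbb E_P[e^{cf}]},
$$

so it is $Q^+$.

For $i\notin L$, the ratio in (2.5) equals $1$, and $S_i=S_{i+1}$. For $i\in L$, definition (2.1) gives $S_i=\pi_i\cup(S_{i+1}\setminus\{i\})$, so the kernel (2.5) is conditioned only on $x_{S_i}$. These two set identities and $S_{n+1}=A$ give (2.6). $\square$

**Example 2.4.** The network in [2, Example B.1] has roots $1,2,4$ and

$$
\pi_3=\{1,2\},\quad \pi_5=\{3\},\quad \pi_6=\{3,4\},\quad \pi_7=\{5,6\},\quad \pi_8=\{6\}.
$$

For $A=\{3,6,7\}$ we have $L=\{1,\dots,7\}$. By (2.1), the parent sets $S_1,\dots,S_7$ are

$$
\emptyset,\quad\{1\},\quad\{1,2\},\quad\{3\},\quad\{3,4\},\quad\{3,4,5\},\quad\{3,5,6\}.
$$

These agree with the sets found in [2], and no CPD has to be computed to obtain them.

### 2.1. Gaussian Bayesian networks

The Gaussian case [2, Theorem 2.4] follows directly. Let $X_i=\beta_{i0}+\beta_i^TX_{\pi_i}+\xi_i$ with independent $\xi_i\sim\mathcal N(0,\sigma_i^2)$, and let $f$ be affine with variance $\sigma^2>0$. Then $\bar f=\sum_{i\in L}\gamma_i\xi_i$ for some constants $\gamma_i$. For $i\in L$,

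$$
\frac{h^\pm_{i+1}}{h^\pm_i}=\exp\Big(\pm c_\pm\gamma_i\xi_i-\tfrac12c_\pm^2\gamma_i^2\sigma_i^2\Big),
\qquad
Q_i^\pm=\mathcal N\big(\beta_{i0}+\beta_i^Tx_{\pi_i}\pm c_\pm\gamma_i\sigma_i^2,\ \sigma_i^2\big).
$$

The additional parents in $S_i$ are therefore redundant, and $Q^\pm$ is a Gaussian network on $G$. Since $r(c)=c^2\sigma^2/2$, we get $c_\pm=\sqrt{2\eta}/\sigma$ and $I^\pm=\pm\sigma\sqrt{2\eta}$ for all $\eta\ge0$.

## 3. Model Sensitivity Indices for Bayesian networks

We now perturb only the CPD of one vertex $l$. Fix $\eta>0$ and a set $B\supset\pi_l$ of permitted parents that contains neither $l$ nor any descendant of $l$. Let $\mathcal D^\eta_{l,B}$ consist of the networks obtained from $P$ by replacing $P_l$ with a kernel $Q_l(dx_l\,|\,x_B)$ such that $R(Q_l\|P_l)\le\eta$ for every $x_B$. Put

$$
F(x_l,x_B)=\mathbb E_P[f\,|\,X_l=x_l,\ X_B=x_B],\qquad \bar F=F-\mathbb E_{P_l}[F].
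$$

**Corollary 3.1.** *Let $f$ be as in Theorem 2.1. Assume that, for $P_B$-almost every $x_B$, either $F(\cdot,x_B)$ is $P_l$-a.s. constant or some $c_\pm(x_B)\in[0,\infty)$ solves*

$$
R(Q_l^\pm\|P_l)=\eta,\qquad\text{where}\quad dQ_l^\pm\propto e^{\pm c_\pm(x_B)F}\,dP_l .
$$

*Set $Q_l^\pm=P_l$ in the constant case and on the exceptional null set. Then*

$$
I^\pm(f,P;\mathcal D^\eta_{l,B})=\pm\,\mathbb E_{P_B}\Big[\inf_{c>0}\Big(\frac1c\log\mathbb E_{P_l}\big[e^{\pm c\bar F}\big]+\frac\eta c\Big)\Big], \tag{3.1}
$$

*and the network with CPD $Q_l^\pm$ attains the index.*

*Proof.* We treat the sign $+$. Renumber the vertices topologically so that $B$ precedes $l$. Under $P$, the law of $X_l$ given $X_B$ is $P_l$. A network $Q\in\mathcal D^\eta_{l,B}$ has density $u(x_l,x_B)=dQ_l/dP_l$ with respect to $P$. Hence $R(Q\|P)\le\eta$, the QoI is $Q$-integrable by Step 1, and

$$
\mathbb E_Q[f]-\mathbb E_P[f]=\mathbb E_P[(u-1)f]=\mathbb E_P[(u-1)F]=\mathbb E_{P_B}\big[\mathbb E_{Q_l}[\bar F]\big].
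$$

Jensen's inequality gives $\mathbb E_P[e^{\varepsilon|F|}]<\infty$. So, for almost every $x_B$, Theorem 2.1(a) or the constant case of Remark 2.2 applies to the one-vertex model $P_l$ with QoI $F(\cdot,x_B)$. It bounds $\mathbb E_{Q_l}[\bar F]$ by the infimum in (3.1), with equality for $Q_l^+$.

It remains to check that $c_+$ is measurable. The constant case occurs on the measurable set $\{\mathbb E_{P_l}|\bar F|=0\}$. Off this set, let $r_{x_B}$ be the function $r$ of the one-vertex model. By Steps 2 and 3 it is continuous and injective on the interval where it is finite. It is also nonnegative and vanishes at $0$, so it is increasing. Thus $c_+(x_B)>s$ if and only if $r_{x_B}(s)<\eta$, which is a measurable condition. $\square$

If $B$ is the set of ancestors of $l$, then (3.1) is the formula of [2, Theorem 3.2]. If $B=\pi_l$, it evaluates the index of [2, Theorem 3.3] without a conditional independence assumption.

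**Remark 3.2.** The set $B$ must be specified. Let $X_1,X_2$ be independent standard normal variables, let $X_3\sim\mathcal N(X_1X_2,1)$ given $(X_1,X_2)$, and take $f=X_3$ and $l=2$. The upper index is $0$ for $B=\emptyset$, but it is $\sqrt{2\eta}\,\mathbb E|X_1|$ for $B=\{1\}$. The new parents in [2, Theorem 3.2] must therefore be understood to be ancestors of $l$.

**Remark 3.3.** The solvability assumption does not follow from the smallness of $\eta$. Let $X_1$ have full support on $\{2,3,\dots\}$, let $X_2$ be Bernoulli with parameter $1-1/X_1$, and take $f=X_2$ and $l=2$. Every tilt $Q_2^+$ has divergence at most $-\log(1-1/x_1)$ from $P_2$, and this bound tends to $0$ as $x_1\to\infty$.

## 4. Conclusions

The model uncertainty theorem of [2] rests on two facts. First, a tilt on the boundary of the ambiguity set gives equality in (2.7), which settles both optimization problems and uniqueness at once. Second, the density of a tilt is a telescoping product of partial integrals, whose free variables are the new parents. Applied conditionally, the first fact also gives the sensitivity indices for any admissible set of parents.

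## Appendix A. Comparison with the threshold of [2]

The conclusion of the theorem includes equation (2.2), and Section 2 proves the conclusion whenever (2.2) is solvable. No larger range of $\eta$ is therefore possible with finite $c_\pm$. For completeness, we check the particular threshold used in [2, Lemma A.2]. In the notation of our proof, with $f$ centered, it is

$$
\eta_*=\lim_{c\uparrow d}r(c),\qquad d=\sup\{c:\Lambda(c)<\infty\}.
$$

The function $r$ is finite on $[0,d)$. By Steps 2 and 3 it is continuous and injective there, hence strictly increasing. Every $\eta<\eta_*$ is therefore covered by Theorem 2.1.

Only $\eta=\eta_*<\infty$ remains. From $0\le r(c)\le\eta_*$ and (2.7),

$$
\frac{\Lambda(c)}c\le\mathbb E_{P^c}[f]\le\frac{\Lambda(s)+\eta_*}{s}\qquad(0<c<d,\ s>0). \tag{A.1}
$$

Suppose $d<\infty$. Taking $s=\varepsilon$ in (A.1) shows that $\mathbb E_P[e^{cf}]$ and $\mathbb E_P[fe^{cf}]$ stay bounded as $c\uparrow d$. Use monotone convergence on $\{f\ge0\}$ and dominated convergence on $\{f<0\}$ in (2.8). This gives $r(d)=\eta_*$, so Theorem 2.1 applies with $c_+=d$.

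Suppose $d=\infty$. Then no finite $c$ solves (2.2), and [2, Lemma A.2] sets $c_+=\infty$. The theorem holds in the following limiting sense. Let $M=\operatorname{ess\,sup}f$, so that $\Lambda(c)/c\to M$ as $c\to\infty$. By (A.1), $M$ is finite and

$$
M=\inf_{s>0}\frac{\Lambda(s)+\eta_*}{s}.
$$

In particular $\mathbb E_P[e^{s(f-M)}]\ge e^{-\eta_*}$ for all $s>0$. Letting $s\to\infty$ gives $P(f=M)>0$. By dominated convergence, the densities of $P^c$ converge to that of $Q^+:=P(\,\cdot\,|\,f=M)$, and

$$
r(c)=\mathbb E_{P^c}[c(f-M)]-\log\mathbb E_P[e^{c(f-M)}]\longrightarrow-\log P(f=M)=R(Q^+\|P).
$$

Hence $R(Q^+\|P)=\eta_*$. Since $\mathbb E_{Q^+}[f]=M$ is the largest possible mean, (2.3) holds.

For part (b), repeat Step 4 with $w=\mathbf 1_{\{f=M\}}$ in place of $e^{cf}$, reading the ratio in (2.5) as $1$ where $h_i=0$. On $\{w=1\}$ all the $h_i$ are a.s. positive, because $\mathbb E_P[w\mathbf 1_{\{h_i=0\}}]=\mathbb E_P[h_i\mathbf 1_{\{h_i=0\}}]=0$. The product of the ratios therefore telescopes there. On $\{w=0\}$, the first $i$ with $h_{i+1}=0$ contributes a zero factor. In both cases the product equals $w/\mathbb E_P[w]$, as required.
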